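# How Much Separation Does Preference Optimization Need Under Noisy Feedback?

Claude

*Autonomous unpublished manuscript*

## Abstract

Preference optimization learns from comparisons that are often mislabeled. Im and Li (2026) guarantee that it tolerates a noise rate $\epsilon$ close to $1/2$, provided the half-angle $\phi$ between the two embedding clusters exceeds $78^\circ$. The embeddings they measure have half-angles of about $1^\circ$ to $4^\circ$. This paper determines how far the angle can be lowered in their model, in high dimension. For $N$ samples and training time $T=o(N)$, we compute the exact limiting risk of the best smooth loss, convex or not, even when the loss is chosen with full knowledge of the data. Low risk requires $N\gtrsim \epsilon/((1-2\epsilon)^2\phi^4(1+T)^2)$, and DPO and IPO are optimal, including the constant. With unlimited time, convex losses still require $N^3\gtrsim\epsilon/((1-2\epsilon)^2\phi^4)$, and this order is attained. There are instances on which a single flipped label defeats every convex loss at every stopping time. Finally, SLiC and the noise-robust method Dr. DPO can be polynomially slower than DPO.

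## 1 Introduction

Language models are commonly aligned by training on pairs of preferred and rejected responses. DPO (Rafailov et al., 2023), IPO (Azar et al., 2024) and SLiC (Zhao et al., 2023) each apply a scalar loss to a reward margin, and together they belong to the family of generalized preference optimization (GPO) methods (Tang et al., 2024). Im and Li (2026) study this family under noisy labels and a short training run. They model the embeddings as two von Mises–Fisher clusters at angle $2\phi$, and obtain exponentially small risk for noise rates up to $1/2-O(\sqrt{\log N/N})$.

Their experiments point to separation as a main source of robustness. However, their formal result (Theorem B.4) requires $\cos\phi<1/5$, so the clusters must be nearly antipodal. Their measurements on Llama show clusters that are nearly parallel. This leads to our question:

> ***How small can the separation be before every preference loss fails, and how much of it can longer training replace?***

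We show that the obstruction is the chance imbalance of the noisy labels. Random flips give one label a surplus of order $\sqrt{\epsilon/N}$. The direction shared by the clusters turns this surplus into a bias toward one response, which competes with a signal of order $\phi^2$. Our contributions are the following.

1. We find the exact limiting risk attainable in finite time by all smooth GPO losses, including nonconvex and data-dependent ones. DPO and IPO attain it (**Theorem 3.2**).
2. We prove a lower bound for all convex losses at all times, sharp up to a constant factor (**Theorem 3.3**). One flipped label can trigger it (**Corollary 3.4**).
3. We separate the losses by training time. On one family of instances, DPO and IPO need time $\Theta(N^{1/2})$, Dr. DPO needs $\Omega(N^{3/4})$, and SLiC needs $\Omega(N)$ (**Theorem 3.5**).

## 2 Preliminaries on Preference Optimization

We use the last-layer setting of Im and Li. A prompt has a unit embedding $x\in\mathbb R^d$, and a label in $\{\pm1\}$ says which of two response tokens is preferred. When only the unembedding matrix is trained, the reward margin of the first token over the second is $w^\top x$. The reference model corresponds to $w=0$.

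**Generalized preference optimization.** Given embeddings $x_i$ and observed labels $\tilde y_i$, GPO with loss $f$ follows the gradient flow

$$
\dot w=-\nabla L(w),\qquad w(0)=0,\qquad L(w)=\frac1N\sum_{i=1}^N f(\tilde y_i\,w^\top x_i).
$$

We write $w_f(t)$ for the solution.

**Definition 2.1 (Normalized loss).** *A loss $f$ is normalized if $g=-f'$ satisfies $g(0)=1$ and is $1$-Lipschitz on $\mathbb R$. It need not be convex, monotone or bounded.*

Normalization only fixes units. Suppose $f'(0)=-g_0<0$ and $f'$ is $D$-Lipschitz. Then $z\mapsto Dg_0^{-2}f(g_0z/D)$ is normalized, and its flow at time $Dt$ is a positive multiple of $w_f(t)$. DPO becomes $g(z)=1-\tanh z$, and IPO becomes $g(z)=1-z$. The training window of Im and Li lies within normalized time $1/2$.

**Definition 2.2 (Population and oracle risks).** *Let $x_+$ and $x_-$ be fresh embeddings from the two classes. The population risk is*

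$$
\mathcal R(w)=\tfrac12\Pr(w^\top x_+\le0)+\tfrac12\Pr(w^\top x_-\ge0).
$$

*For a given training set, the oracle risks are*

$$
\mathcal R^*_T=\inf_{f\text{ normalized}}\ \inf_{0\le t\le T}\mathcal R(w_f(t)),\qquad
\mathcal R^*_{\rm cvx}=\inf_{f\text{ normalized, convex}}\ \inf_{t\ge0}\mathcal R(w_f(t)).
$$

The infima are taken after the data are drawn. A lower bound on them therefore applies to every rule for selecting the loss and the stopping time, including rules that know the true distribution. By continuity, both can be taken over countable sets and are measurable.

## 3 How Much Separation Does GPO Need?

### 3.1 Model of Weakly Separated Noisy Preferences

Let $u,v$ be orthonormal and let $\mu_\pm=u\cos\phi\pm v\sin\phi$. Exactly half of the $N$ samples have true label $y_i=+1$, and the rest have $y_i=-1$. The embeddings are independent, with $x_i\sim\mathrm{vMF}(\mu_{y_i},\kappa)$ and $\kappa=\gamma d/2$. This distribution has density proportional to $e^{\kappa\mu_{y_i}^\top x}$ on the unit sphere. Each label is flipped independently with probability $\epsilon<1/2$, giving $\tilde y_i$. This is the $\epsilon$-mislabeled model of Im and Li.

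Define $m$ by $\mathbb E x_i=m\mu_{y_i}$, and put

$$
a=m^2\cos^2\phi,\qquad b=m^2\sin^2\phi,\qquad \lambda=\frac{1-m^2}{N},\qquad \Delta_\epsilon=2\sqrt{\frac{\epsilon(1-\epsilon)}N}.
$$

Here $a$ measures the shared direction, $b$ measures the separating direction, and $1/\lambda$ is the time scale on which individual samples are memorized. The number $\Delta_\epsilon$ is the standard deviation of the average observed label.

All limits are as $N\to\infty$ with $\gamma>0$ fixed. The parameters $d,\phi,\epsilon,T$ may depend on $N$.

**Assumption 3.1.** *The angle $\phi\in(0,\pi/2)$ stays bounded away from $\pi/2$, and*

$$
N\epsilon\to\infty,\qquad N(1-2\epsilon)^2\to\infty,\qquad d\phi^2/\log N\to\infty .
$$

Thus many labels are flipped, the labels remain informative, and the true classes are almost perfectly separable. By Lemma A.1, $m$ converges to a constant in $(0,1)$. Hence $a\asymp1$, $b\asymp\phi^2$ and $\lambda\asymp1/N$.

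### 3.2 Analyzing Generalization via Bias Dynamics

Let $\Delta$ be the average observed label. For IPO, a linear calculation suggests that a fresh prompt from class $\pm$ receives the score

$$
\underbrace{\Delta\,(1-e^{-at})}_{\text{bias}}\ \pm\ \underbrace{(1-2\epsilon)\,b\,t}_{\text{signal}} .
$$

While the bias is larger than the signal, the model prefers the same response on almost every prompt.

The main task is to show that no other loss does better. We cannot simply linearize, because a nonconvex loss may drive the bias far from zero and later bring it back. Instead, we assume that the model succeeds at some time and use the decrease in loss at that time to bound the whole earlier trajectory. We then match samples with opposite observed labels so that the signal cancels. This leaves a scalar differential inequality for the bias. For unlimited time, we replace the first step by maximum principles that use convexity.

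### 3.3 Lower Bounds and Matching Guarantees

Let $\Phi$ be the standard normal distribution function, and define

$$
\Lambda_T=\frac{1-2\epsilon}{\Delta_\epsilon}\cdot\frac{bT}{1-e^{-aT}},\qquad
\Lambda_0=\frac{1-2\epsilon}{\Delta_\epsilon}\tan^2\phi,\qquad
\Lambda_{\rm cvx}=\frac{1-2\epsilon}{\Delta_\epsilon}\cdot\frac b\lambda .
$$

Note that $\Lambda_T$ decreases to $\Lambda_0$ as $T\downarrow0$. All proofs are in Appendices A and B.

**Theorem 3.2 (Optimal risk in finite time).** *Suppose Assumption 3.1 holds, $0<T=o(N)$, and $(1+T)^2\log N=o(\epsilon d)$. If $\Lambda_T\to\Lambda\in[0,\infty]$, then*

$$
\mathbb E\,\mathcal R^*_T\longrightarrow\Phi(-\Lambda).
$$

*The limit is unchanged if only DPO, or only IPO, is allowed. When $\Lambda<\infty$, each of them attains it at time $T$.*

**Theorem 3.3 (Convex losses with unlimited time).** *Suppose Assumption 3.1 holds and $N^2\log N=o(\epsilon d)$. If $\Lambda_{\rm cvx}\to\Lambda\in[0,\infty]$, then*

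$$
\Phi(-7\Lambda)\le\liminf\mathbb E\,\mathcal R^*_{\rm cvx}\le\limsup\mathbb E\,\mathcal R^*_{\rm cvx}\le\Phi(-\Lambda).
$$

*Allowing the hinge loss of SLiC as well does not change $\mathcal R^*_{\rm cvx}$.*

The proof also applies to a prescribed set of flips, which gives the following example.

**Corollary 3.4 (One flipped label).** *Let $\sin\phi=1/(N\sqrt{2\gamma})$ and $d\ge N^4$. With clean labels, every normalized loss, stopped early enough, has risk tending to $0$ in probability. If one prescribed label is flipped, then $\mathcal R^*_{\rm cvx}\to1/2$ in probability.*

We next consider two losses with no curvature at the origin. SLiC uses $f(z)=\max(0,1-z)$, with subgradient flow. Dr. DPO (Wu et al., 2025), at its default parameter $\beta'=1$, follows the gradient flow of $-\log\big(N^{-1}\sum_i\sigma(\tilde y_iw^\top x_i)\big)$, where $\sigma$ is the logistic function.

**Theorem 3.5 (Delay of SLiC and Dr. DPO).** *Suppose Assumption 3.1 holds, $\log N=o(\epsilon d)$, and $\Lambda_0\to\Lambda<\infty$. Put $\nu=\phi^2+1/N+\sqrt{\log N/d}$. Let $0<T=o(1/\nu)$ for SLiC, and $0<T=o(\sqrt{\Delta_\epsilon}/\nu)$ for Dr. DPO. Then, for either method,*

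$$
\mathbb E\inf_{t\le T}\mathcal R(w(t))\longrightarrow\Phi(-\Lambda).
$$

*Thus, up to these times, neither method improves on its initial gradient direction.*

For example, fix $\epsilon$ and take $\phi=N^{-1/2}$ and $d=N^3$. DPO and IPO reach any fixed positive risk level in time $O(N^{1/2})$, and no normalized loss beats risk $1/2$ in time $o(N^{1/2})$. Dr. DPO does not beat $1/2$ in time $o(N^{3/4})$, and SLiC does not in time $o(N)$.

**Theoretical insight.** Theorem 3.2 gives the whole limiting curve of risk against noise. Write $\Theta=bT/(1-e^{-aT})\asymp\phi^2(1+T)$. The condition $\Lambda_T\ge z$ for expected risk at most $\Phi(-z)$ is equivalent to

$$
\epsilon\le\frac12-\frac{z}{2\sqrt{z^2+N\Theta^2}} .
$$

For fixed $\phi$ and $T$, the right side is $1/2-O(N^{-1/2})$. It tends to zero when $N\phi^4(1+T)^2\to0$.

> **Key takeaways**, within the ranges of the theorems:
>
> 1. The sample complexity has order $\dfrac{\epsilon}{(1-2\epsilon)^2\phi^4(1+T)^2}$. No smooth loss improves on DPO or IPO, even by a constant factor.
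> 2. For convex losses, training time replaces samples only up to $T\asymp N$. The remaining requirement has order $\big(\epsilon/((1-2\epsilon)^2\phi^4)\big)^{1/3}$.
> 3. In Theorem 3.2, a single run has risk near $0$ or near $1/2$. The smooth curve comes from averaging over the flips.

**Remarks.** For bounded $T$ and fixed $\epsilon$, the dimension condition of Theorem 3.2 follows from Assumption 3.1, so $N$ may be much larger than $d$. The theorem shows that vanishing risk needs neither the angle condition nor the factor $\sqrt{\log N}$ of Im and Li, although it does not give their exponential rate. It also shows that the constant in their noise threshold must grow at least like $\phi^{-2}$ in any extension to small angles.

**Practical implications.** The obstruction comes from the training procedure. If the two observed labels are given equal total weight, the initial gradient direction is the difference of the two label means. Under Assumption 3.1, this classical rule has vanishing risk whenever $N(1-2\epsilon)^2\phi^4d/\log N\to\infty$ (Appendix B). In high enough dimension it therefore succeeds where all the losses above fail. Im and Li suggest robust objectives such as Dr. DPO for poorly separated data. In their model at small angles, balancing the labels helps, while Dr. DPO can delay generalization.

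## 4 Connecting Theory to Practice

For Llama-3.1-8B, Im and Li report an average embedding norm of $139.6$ and an average cosine to the class mean of $0.9557$ (their Table 1). They also report the distance between the class means for two behaviors (their Table 2). Taking the two tables to use the same scale, we set $m=0.9557$ and identify this distance with $2\cdot139.6\,m\sin\phi$. At $\epsilon=1/4$, the formula $\Phi(-\Lambda_T)$ gives the following values.

| | Behavior 1 | Behavior 2 |
|---|---|---|
| Distance between means | 5.090 | 18.259 |
| Half-angle $\phi$ | $1.1^\circ$ | $3.9^\circ$ |
| Risk at $N=900$, $T=1/2$ | 0.497 | 0.460 |
| $N$ for 5% risk at $T=1/2$ | $4\times10^7$ | $2.4\times10^5$ |
| $T$ for 5% risk at $N=900$ | 286 | 22 |

These are evaluations of a limit formula, not experiments or finite-sample bounds. They suggest that, at the measured geometry, last-layer gradient flow generalizes only well after the window covered by the earlier guarantee. The language-model experiments of Im and Li use AdamW and full fine-tuning, so our lower bounds do not apply to them.

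## 5 Related Works

**Preference optimization under noise.** Our model comes from Im and Li (2026). Their earlier analysis (Im and Li, 2025) includes a shared embedding direction, with clean balanced labels and a shared component smaller than the signal. Chowdhury et al. (2024) and Wu et al. (2025) design robust objectives, and Xu et al. (2026) study mean-field margin dynamics under flips. Averaging over the flips sets $\Delta=0$ in our model and so removes the effect studied here. This also explains why Theorem 3.5 is consistent with the population-level noise tolerance of the sigmoid loss (Ghosh et al., 2015).

**Imbalance and label noise in classification.** The closest precedent for Theorem 3.3 is Hall et al. (2005). They show that, for fixed unequal class sizes and growing dimension, the hard-margin SVM can assign every new point to one class. Nakayama et al. (2017) analyze and correct this bias. Our comparison of signal with $\lambda\Delta$ at interpolation is a noisy-label version of that threshold. The new part is that no convex loss and no stopping time improves it by more than a constant.

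The early pull of gradient descent toward a majority class is also known (Anand et al., 1993; Francazi et al., 2023). Bachoc et al. (2025) bound from below the time needed to move from a majority-based predictor to a critical point of the full loss. Vedantam et al. (2026) study delayed generalization caused by a slowly relaxing bias. Long and Servedio (2010) construct a distribution on which random flips defeat convex potentials at the population level. Our obstruction is a finite-sample one and, in finite time, includes nonconvex losses.

On the positive side, Hashimoto et al. (2025) and Kondo (2025) prove benign overfitting for noisy mixtures with opposite means. Buna et al. (2026) prove minimax optimality of early-stopped logistic regression for a class of noisy Gaussian mixtures. We are not aware of an earlier exact optimum over losses of the kind given in Theorem 3.2.

## 6 Conclusion

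We determined how the finite-time guarantee for noisy preference optimization depends on separation. At small angles, the imbalance created by random flips imposes a sample cost of order $\phi^{-4}$. DPO and IPO trade training time against this cost optimally, and no amount of time takes a convex loss below order $\phi^{-4/3}$.

**Limitations and future work.** Our results are asymptotic and concern gradient flow with a fixed backbone and uniform flips. They do not cover adaptive optimizers, losses that change during training, or the $\omega$-uncertain noise model of Im and Li. Theorem 3.3 needs dimension above $N^2$ and leaves a factor of $7$ in $\Lambda$. Theorem 3.5 gives only lower bounds on the delays. Whether a nonconvex loss can beat Theorem 3.3 is open.

## References

- R. Anand, K. Mehrotra, C. Mohan, S. Ranka. An improved algorithm for neural network classification of imbalanced training sets. *IEEE Trans. Neural Networks*, 1993.
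- M. G. Azar et al. A general theoretical paradigm to understand learning from human preferences. *AISTATS*, 2024.
- F. Bachoc, J. Bolte, R. Boustany, J.-M. Loubes. When majority rules, minority loses: bias amplification of gradient descent. arXiv:2505.13122, 2025.
- A. Buna, S. X. Liu, P. Rebeschini. Minimax optimal early-stopped gradient descent for Gaussian mixture classification. arXiv:2608.06250, 2026.
- S. R. Chowdhury, A. Kini, N. Natarajan. Provably robust DPO: aligning language models with noisy feedback. *ICML*, 2024.
- E. Francazi, M. Baity-Jesi, A. Lucchi. A theoretical analysis of the learning dynamics under class imbalance. *ICML*, 2023.
- A. Ghosh, N. Manwani, P. S. Sastry. Making risk minimization tolerant to label noise. *Neurocomputing*, 2015.
- P. Hall, J. S. Marron, A. Neeman. Geometric representation of high dimension, low sample size data. *J. R. Stat. Soc. B* 67, 2005.
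- I. Hashimoto, S. Volgushev, P. Zwiernik. Universality of benign overfitting in binary linear classification. arXiv:2501.10538, 2025.
- S. Im, S. Li. Can DPO learn diverse human values? A theoretical scaling law. *NeurIPS*, 2025.
- S. Im, S. Li. How well can preference optimization generalize under noisy feedback? *TMLR*, 2026. arXiv:2510.01458.
- Y. Kondo. Benign overfitting in linear classifiers with a bias term. arXiv:2511.12840, 2025.
- P. M. Long, R. A. Servedio. Random classification noise defeats all convex potential boosters. *Machine Learning* 78, 2010.
- Y. Nakayama, K. Yata, M. Aoshima. Support vector machine and its bias correction in high-dimension, low-sample-size settings. *J. Stat. Plan. Inference* 191, 2017.
- R. Rafailov et al. Direct preference optimization: your language model is secretly a reward model. *NeurIPS*, 2023.
- Y. Tang et al. Generalized preference optimization: a unified approach to offline alignment. *ICML*, 2024.
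- A. Vedantam, N. Das, C. Lakshminarayanan. On the dynamics of delayed generalization in linear models. arXiv:2602.08302, 2026.
- G. N. Watson. *A Treatise on the Theory of Bessel Functions*, 2nd ed. Cambridge, 1944.
- J. Wu et al. Towards robust alignment of language models: distributionally robustifying direct preference optimization. *ICLR*, 2025.
- X. Xu, M. S. Seyfioglu, K. Bouyarmane. Margin dynamics for large language model alignment. arXiv:2611.21766, 2026.
- Y. Zhao et al. SLiC-HF: sequence likelihood calibration with human feedback. arXiv:2305.10425, 2023.

## Appendix A. Proofs of Theorems 3.2 and 3.3

Write $\langle c\rangle=N^{-1}\sum_{i=1}^Nc_i$. The flips are independent of the embeddings, so we condition on them. Define

$$
\Delta=\langle\tilde y\rangle,\quad \rho=\langle y\tilde y\rangle,\quad s=b\rho,\quad \chi=\lambda+b\rho^2,\quad q_i=\tilde y_i-\Delta,\quad p_0=\langle x\rangle,\quad p_1=\langle qx\rangle .
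$$

Then $\langle y\rangle=\langle q\rangle=0$, $\langle yq\rangle=\rho$ and $\langle q^2\rangle=1-\Delta^2$.

We draw independent test points $x_+,x_-$, one from each class, and give them indices $\pm$ and labels $y_\pm=\pm1$. A vector $w$ *succeeds* if $w^\top x_+>0>w^\top x_-$. For a training or test index $i$ and a training index $j$, define $E_{ij}$ by

$$
x_i^\top x_j=a+by_iy_j+N\lambda\,\mathbf 1_{i=j}+E_{ij}.\tag{1}
$$

**Lemma A.1 (Concentration of the embeddings).** *Suppose $\log N=o(d)$ and $\Delta\to0$. Then $1-m^2=2m/\gamma+o(1)$, so $m$ converges to a constant in $(0,1)$. For a suitable constant $K$ and $\eta=K\sqrt{\log N/d}$, with probability $1-o(1)$ we have, for all $i,j$,*

$$
|E_{ij}|\le\eta,\qquad\Big|\frac1N\sum_jE_{ij}q_j\Big|\le\eta\sqrt\chi,\qquad\|p_1\|^2=(1+o(1))\chi.\tag{2}
$$

**Proof.** Let $\Psi(\zeta)=\log\mathbb E e^{\zeta^\top x}$ for $x$ uniform on the sphere. The product formula for Bessel functions (Watson, 1944, §15.41) gives

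$$
\Psi(\zeta)=\sum_k\log(1+\|\zeta\|^2/j_k^2),
$$

where $j_k$ are the positive zeros of $J_{d/2-1}$. Comparing quadratic terms gives $\sum_kj_k^{-2}=1/(2d)$. The $k$th summand has Hessian at most $2j_k^{-2}I$, so $\nabla^2\Psi\preceq I/d$. The vMF law is an exponential tilt of the uniform law. Therefore $z_i=x_i-m\mu_{y_i}$ satisfies

$$
\mathbb Ee^{\zeta^\top z_i}\le e^{\|\zeta\|^2/(2d)}.
$$

The covariance of $z_i$ is $\nabla^2\Psi(\kappa\mu_{y_i})$. Since $\Psi$ is radial, this matrix has $d-1$ eigenvalues equal to $m/\kappa$ and one in $[0,1/d]$. Its trace is $1-m^2$, which proves the first claim.

We have $E_{ii}=0$, and $E_{ij}=x_i^\top z_j+m\,z_i^\top\mu_{y_j}$ for $i\ne j$. Both terms are sub-Gaussian with variance proxy at most $1/d$. Also,

$$
\frac1N\sum_jE_{ij}q_j=x_i^\top\Big(\frac1N\sum_{j\ne i}q_jz_j\Big)+z_i^\top\Big(\frac1N\sum_{j\ne i}q_jm\mu_{y_j}\Big).
$$

Given $x_i$, the first term has variance proxy at most $1/(Nd)$. The deterministic vector in the second term has norm at most $\sqrt b|\rho|+2/N$. Both terms thus have variance proxy $O(\chi/d)$. A union bound gives the first two estimates in (2).

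Finally, $p_1=\sqrt b\rho\,v+\langle qz\rangle$, and $v^\top\langle qz\rangle=o_P(\sqrt\lambda)$. With high probability, $\|z_i\|^2=1-m^2-2m\mu_{y_i}^\top z_i=1-m^2+O(\eta)$ for all $i$. The diagonal terms of $\|\langle qz\rangle\|^2$ therefore sum to $(1+o(1))\lambda$. The sum of the other terms has mean zero and variance $O(1/(N^2d))$, so it is $o_P(\lambda)$. ∎

From now on we work on the event (2). Together with (1), it gives

$$
\|p_0\|^2=a+o(1),\quad p_0^\top p_1=o(\sqrt\chi),\quad p_0^\top x_\pm=a+O(\eta),\quad p_1^\top x_\pm=\pm s+O(\eta\sqrt\chi).\tag{3}
$$

**Standing conditions.** Lemmas A.2–A.6 are deterministic. They assume $a\asymp1$, $\rho>0$ and, for a time scale $H\ge1$,

$$
0<\Delta=O(N^{-1/2}),\qquad s=O(\Delta/H),\qquad(b+\eta)H\to0,\qquad\eta\sqrt\chi=o(\Delta/H).\tag{C}
$$

We study the flow on an interval $[0,t_1]$ with $t_1>0$, in one of two cases.

- *Finite-time case:* $H=1+T$, $\lambda H\to0$, $t_1\le T$, and $f$ is any normalized loss.
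- *Convex case:* $H=1/\lambda$, $t_1$ is arbitrary, and $f$ is normalized and convex.

Unless a particular loss is named, all $o(\cdot)$ and $O(\cdot)$ bounds are uniform in $f$ and $t_1$. A star denotes the supremum of the absolute value over $[0,t_1]$ and over all indices.

Let $h_i=w^\top x_i$ be the scores and $r_i=\tilde y_ih_i$ the training margins. Then $w=\langle Cx\rangle$, where $C_i(t)=\tilde y_i\int_0^tg(r_i)$. The two *label groups* are the sets of samples with $\tilde y_i=+1$ and with $\tilde y_i=-1$. There is a unique decomposition

$$
C_i=\alpha+\theta q_i+\xi_i
$$

in which $\xi$ has mean zero on each label group. We call $B=a\alpha=a\langle C\rangle$ the *bias*. If $G_\pm$ is the average of $\int_0^tg(r_i)$ over label group $\pm$, then

$$
\theta=\tfrac12(G_++G_-),\qquad\alpha=\Delta\theta-\tfrac12(G_--G_+).\tag{4}
$$

For the test indices we set $C_\pm=0$.

**Lemma A.2 (Reduction to bias and signal).** *For all training and test indices,*

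$$
h_i=B+y_is\theta+\lambda C_i+e_i,\qquad e^*\le o(\Delta/H)\,\theta^*+2\eta\alpha^*.\tag{5}
$$

*With $n=s\theta^*+e^*$, we have $\xi^*\le4Hn$. In the convex case, $\lambda\xi^*\le2n$. If $w(t_1)$ succeeds, then $|B(t_1)|\le n$.*

**Proof.** By (1), the identity in (5) holds with $e_i=by_i\langle y\xi\rangle+N^{-1}\sum_jE_{ij}C_j$. By (2),

$$
e^*\le(b+\eta)\xi^*+\eta\alpha^*+\eta\sqrt\chi\,\theta^*.\tag{6}
$$

Take $i,j$ in the same label group and let $U=C_i-C_j$. Then $\dot U=-k(t)(h_i-h_j)$ with $|k|\le1$, and $|h_i-h_j-\lambda U|\le2n$.

In the finite-time case, Grönwall's inequality gives $|U|\le2nte^{\lambda t}\le4Hn$ for large $N$. In the convex case $k\ge0$, so $|U|$ cannot increase while $\lambda|U|>2n$. Hence $\lambda|U|\le2n$.

Since $\xi_i$ is $C_i$ minus its group average, the bounds on $\xi^*$ follow. Substituting them into (6) and using (C) gives

$$
e^*\le o(1)(s\theta^*+e^*)+\eta\alpha^*+o(\Delta/H)\theta^*,
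$$

which proves (5). The last claim follows by applying (5) to $h_+>0>h_-$. ∎

**Lemma A.3 (Matching opposite labels).** *Consider the finite-time case, and suppose $\theta^*=O(H)$ and $e^*=o(\Delta)$. The samples split into $N\Delta$ unmatched samples and $N(1-\Delta)/2$ pairs $(i,j)$ such that, on $[0,t_1]$,*

$$
\dot B=\frac aN\Big[\sum_{\rm unmatched}g(r_i)+\sum_{\rm pairs}\big(g(r_i)-g(r_j)\big)\Big].
$$

*Every pair satisfies $r_i-r_j=2(1+\lambda/a)B+o(\Delta)$, and every margin satisfies $|r_i|\le2|B|+o(1)$.*

**Proof.** Let $F_\pm$ be the number of flips in true class $\pm$. Then $N\Delta=2(F_--F_+)$. Observed label $+$ has a surplus of $F_--F_+$ among the flipped samples, and the same surplus among the unflipped samples. We can therefore match each $j$ with $\tilde y_j=-1$ to a distinct $i$ with $\tilde y_i=+1$ and the same flip status. The formula for $\dot B=a\langle\tilde y\,g(r)\rangle$ follows.

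Each pair has $y_i=-y_j$, so the signal cancels in (5):

$$
r_i-r_j=h_i+h_j=2B+\lambda(2\alpha-2\Delta\theta+\xi_i+\xi_j)+e_i+e_j .
$$

The hypotheses give $n=O(\Delta)$, $\lambda\theta^*=o(1)$ and $\lambda\xi^*\le4\lambda Hn=o(\Delta)$. These prove the estimate for pairs and, through (5), the bound on $|r_i|$. ∎

**Lemma A.4 (Lower bound for every smooth loss).** *In the finite-time case, if $w(t_1)$ succeeds, then*

$$
sT\ge(1-o(1))\,\Delta\,(1-e^{-aT}).
$$

**Proof.** *Step 1: the norm of the trajectory.* Let $M=\sup_{[0,t_1]}(a\alpha^2+\chi\theta^2)^{1/2}$, which is positive because $\dot\theta(0)=1$. Since $\Delta=O(\sqrt\chi)$, Lemma A.2 and (C) give

$$
e^*=o(M/H),\qquad n=O(M/H),\qquad\xi^*=O(M).
$$

We have $w=\alpha p_0+\theta p_1+\langle\xi x\rangle$. As $\langle\xi\rangle=0$, (1) gives $\|\langle\xi x\rangle\|^2\le(b+\lambda+\eta)(\xi^*)^2=o(M^2)$. Together with (2) and (3), this yields

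$$
\sup_{[0,t_1]}\|w\|=(1+o(1))M.
$$

*Step 2: success bounds the whole trajectory.* At time $t_1$, success gives $|B|\le n$, so $|h_i|\le2n+\lambda|C_i|$. Here

$$
s\theta^*\le\sqrt b\,M,\qquad\lambda|C_i|\le\lambda(\alpha^*+2\theta^*+\xi^*)=O(\sqrt\lambda\,M).
$$

Since $bH\to0$ and $\lambda H\to0$, we obtain $\max_i|h_i(t_1)|=o(M/\sqrt H)$.

Every normalized loss satisfies $f(0)-f(r)\le r+r^2/2$. By Cauchy–Schwarz and the energy identity for gradient flow,

$$
\sup_{[0,t_1]}\|w\|^2\le t_1\int_0^{t_1}\|\dot w\|^2=t_1\big(L(0)-L(w(t_1))\big)\le t_1\Big(p_1^\top w+\Delta\langle h\rangle+\tfrac12\langle h^2\rangle\Big)\Big|_{t=t_1}.
$$

As $t_1\le H$, the right side is at most $(1+o(1))t_1\sqrt\chi\,M+o(M^2)$. Hence $M\le(1+o(1))\sqrt\chi\,t_1$. In particular, $\eta\alpha^*=O(\eta\sqrt\chi\,t_1)=o(\Delta t_1/H)$. By (5),

$$
\theta^*\le(1+o(1))t_1,\qquad e^*=o(\Delta t_1/H).\tag{7}
$$

*Step 3: the bias cannot be small.* By (7), Lemma A.3 applies. Using $g(r)\ge1-|r|$ and $g(r_i)-g(r_j)\ge-|r_i-r_j|$, we get, for some $\delta=o(1)$,

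$$
\dot B\ge a\big[(1-\delta)\Delta-(1+\delta)|B|\big]\qquad\text{on }[0,t_1].
$$

Comparison with the corresponding differential equation gives

$$
B(t_1)\ge\frac{1-\delta}{1+\delta}\,\Delta\,(1-e^{-at_1}).
$$

On the other hand, success and (7) give $B(t_1)\le(1+o(1))st_1+o(\Delta t_1/H)$. Divide by $t_1$ and use

$$
\frac{1-e^{-at_1}}{t_1}\ge\frac{1-e^{-aT}}T\asymp\frac1H .
$$

This proves the lemma. ∎

**Lemma A.5 (Scores of DPO and IPO).** *In the finite-time case, let $\psi=1-e^{-aT}$. For DPO and IPO,*

$$
h_\pm(T)=\Delta\psi\pm sT+o(\Delta\psi).
$$

**Proof.** Let $t_1\le T$ be the largest time such that $\theta^*\le2T$ and $B^*\le2\Delta\psi$. Since $\psi\asymp T/H$, (5) gives $e^*=o(\Delta\psi)$. Lemma A.3 therefore applies, and all margins are $o(1)$.

For both losses, $g$ is continuously differentiable with $g'(0)=-1$. So $g(r_i)=1+o(1)$ and $g(r_i)-g(r_j)=-(1+o(1))(r_i-r_j)$. By (4) and Lemma A.3,

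$$
\dot\theta=1+o(1),\qquad\dot B=a\big(\Delta-B+o(\Delta)\big).
$$

Thus $\theta=(1+o(1))t$ and $B=(1+o(1))\Delta(1-e^{-at})$ on $[0,t_1]$. Neither constraint defining $t_1$ is attained, so $t_1=T$. Now apply (5), noting that $sT=O(\Delta\psi)$. ∎

**Lemma A.6 (Convex losses at all times).** *In the convex case, if $w(t_1)$ succeeds, then $7s\ge(1-o(1))\lambda\Delta$. For IPO at all sufficiently large times, $h_\pm=\Delta\pm s/\lambda+o(\Delta)$.*

**Proof.** Put $W=(G_--G_+)/2$ and $k_\pm=(a+\lambda\pm a\Delta)/2$. By (4), the following three expressions agree:

$$
J:=(a+\lambda)\alpha-\lambda\Delta\theta=a\Delta\theta-(a+\lambda)W=k_+G_+-k_-G_- .
$$

Lemma A.2 gives

$$
|r_i-\lambda\theta-\tilde y_iJ|\le3n.\tag{8}
$$

We repeatedly use that $g$ is nonincreasing and that $\dot G_\pm$ is the average of $g(r_i)$ over label group $\pm$.

*Step 1: the errors are small.* If $J\ge3n$, every margin in group $+$ is at least every margin in group $-$, so $\dot W\ge0$. Likewise $\dot W\le0$ if $J\le-3n$. By the second expression for $J$, $|W|$ cannot increase while $|W|>\Delta\theta^*+3n/a$. Hence $\alpha^*\le2\Delta\theta^*+3n/a$. Substituting this into (5) and using $\eta=o(\lambda)$ and $s=O(\lambda\Delta)$ gives

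$$
e^*=o(\lambda\Delta\theta^*),\qquad n=O(\lambda\Delta\theta^*),\qquad J^*=O(\Delta\theta^*).\tag{9}
$$

*Step 2: $\theta$ is almost increasing and barely overshoots.* Let $r_0=\sup\{r:g(r)\ge0\}\in(0,\infty]$. Put

$$
c=\frac\lambda2\Big(\frac1{k_+}+\frac1{k_-}\Big),\qquad Y_\pm=ck_\pm G_\pm .
$$

Then $c=O(\lambda)$, so $c\le1$ for large $N$. The number $\lambda\theta$ is a convex combination of $Y_+$ and $Y_-$, and $Y_+-Y_-=cJ$. Write $\overline Y$ and $\underline Y$ for the maximum and minimum of $Y_\pm$.

By (8), a group attaining $\overline Y$ has all margins at least $\lambda\theta+|J|-3n\ge\overline Y-3n$. So $\overline Y$ cannot increase while it exceeds $r_0+3n$, and

$$
\lambda\theta\le\overline Y\le r_0+3n.\tag{10}
$$

Similarly, a group attaining $\underline Y$ has all margins at most $\underline Y+3n$. So $\underline Y$ cannot decrease while it is below $r_0-3n$. For $t\le t'\le t_1$, this and (10) give

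$$
\underline Y(t')\ge\min\{\underline Y(t),\,r_0-3n\}\ge\underline Y(t)-6n .
$$

By (9), both $n$ and $\overline Y-\underline Y=c|J|$ are $o(\lambda\theta^*)$. Therefore $\theta(t')\ge\theta(t)-o(\theta^*)$. Taking $t=0$ shows that $\theta^*$ is attained at a positive value of $\theta$. Taking $t$ to be that time and $t'=t_1$ gives

$$
\theta(t_1)=(1-o(1))\theta^*.\tag{11}
$$

*Step 3: the bias persists.* Suppose $J<-6n$ at some time. By (8) and (10), every margin in group $+$ is then below $r_0$ and below every margin in group $-$. Hence $\dot G_+\ge\max\{0,\dot G_-\}$, and

$$
\dot J=k_+\dot G_+-k_-\dot G_-\ge(k_+-k_-)\dot G_+\ge0 .
$$

Since $J(0)=0$, it follows that $J\ge-6n$ throughout. Equivalently,

$$
(1+\lambda/a)B\ge\lambda\Delta\theta-6n .
$$

Success gives $B(t_1)\le n$, so $\lambda\Delta\theta(t_1)\le(7+o(1))(s\theta^*+e^*)$. The first claim follows from (9) and (11).

*Step 4: IPO.* By (1) and (2), the Gram matrix of the training embeddings is at least $N(\lambda-\eta)I\succ0$. The IPO flow therefore drives every margin to $1$. Take any $t_1$ large enough that $|r_i(t_1)-1|\le\Delta/N$ for all $i$.

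Steps 1 and 2 did not assume success. Applying (8) to one sample from each group, with (9) and (11), gives $\lambda\theta(t_1)=1+o(1)$ and $e^*=o(\Delta)$. Averaging (5) over the training set gives

$$
(1+\lambda/a)B+o(\Delta)=\langle h\rangle=\langle\tilde yr\rangle=(1+o(1))\Delta .
$$

The formula for $h_\pm$ now follows from (5). ∎

### Proof of Theorems 3.2 and 3.3

Let $Z=\Delta/\Delta_\epsilon$. Since $N\epsilon\to\infty$, the Lindeberg central limit theorem shows that $Z$ converges in law to a standard normal variable. The standard deviation of $\rho$ is $\Delta_\epsilon=o(1-2\epsilon)$, so $\rho/(1-2\epsilon)\to1$ in probability.

*The case $\Lambda<\infty$.* Fix $\delta>0$ and condition on labels satisfying

$$
\delta\le|Z|\le1/\delta,\qquad\rho=(1+o(1))(1-2\epsilon).
$$

The limiting probability of the excluded labels tends to zero with $\delta$. Exchanging the names of the classes if necessary, we may assume $\Delta>0$.

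We verify (C), with $H=1+T$ for Theorem 3.2 and $H=1/\lambda$ for Theorem 3.3. Finiteness of $\Lambda$ gives $s=O(\Delta/H)$, and so $bH=O(\Delta/\rho)\to0$. The dimension condition says that $\eta H=o(\sqrt\epsilon)$. This gives both $\eta H\to0$ and $\eta\sqrt\lambda=o(\Delta/H)$. Assumption 3.1 gives $\eta=o(\sqrt b)$, so $\eta\sqrt b\,\rho=o(s)=o(\Delta/H)$.

For Theorem 3.2, we have

$$
\frac{sT}{\Delta(1-e^{-aT})}=\frac\Lambda{|Z|}+o(1).
$$

If $|Z|\ge\Lambda+\delta$, Lemma A.4 shows that, on the event (2), no admissible $w$ succeeds. For every $w$, the number $2\mathcal R(w)$ is at least the probability over the test points that $w$ does not succeed. The event (2) does not depend on the loss or the time. Hence

$$
\mathcal R^*_T\ge\tfrac12\Pr\big(\text{(2) holds}\mid\text{training set}\big)=\tfrac12-o_P(1).
$$

By Lemma A.5, DPO and IPO at time $T$ classify $x_+$ correctly on the event (2). They also classify $x_-$ correctly if $|Z|\le\Lambda-\delta$. Their risk is thus at most $1/2+o_P(1)$ in all cases, and is $o_P(1)$ when $|Z|\le\Lambda-\delta$.

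Letting $\delta\downarrow0$, we see that the oracle risk and the risks of DPO and IPO have the same limiting expectation:

$$
\tfrac12\lim\Pr(|Z|>\Lambda)=\Phi(-\Lambda).
$$

For Theorem 3.3, we have $s/(\lambda\Delta)=\Lambda/|Z|+o(1)$, and we repeat the argument with Lemma A.6. No convex loss succeeds when $|Z|\ge7\Lambda+\delta$. At large times, IPO has risk at most $1/2+o_P(1)$, and has risk $o_P(1)$ when $|Z|\le\Lambda-\delta$. This gives both bounds.

*The case $\Lambda=\infty$.* For Theorem 3.2, it suffices to treat subsequences along which $\Lambda_0$ converges in $[0,\infty]$.

If its limit is finite, take any larger constant $z$. For large $N$ there is a $T'\le T$ with $\Lambda_{T'}=z$. At time $T'$, DPO and IPO have limiting expected risk $\Phi(-z)$, and $z$ can be arbitrarily large.

If its limit is infinite, then $|\Delta|+\eta\sqrt\chi=o_P(s)$. By (3), the initial velocity $\dot w(0)=\Delta p_0+p_1$ has test scores $\pm s(1+o_P(1))$, so its risk tends to zero. Also $\mathcal R(w(t))\to\mathcal R(\dot w(0))$ as $t\downarrow0$, because $\mathcal R$ is scale invariant and continuous away from $0$.

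For Theorem 3.3, apply Theorem 3.2 to IPO with $T=N/\sqrt{\Lambda_{\rm cvx}}$. Its hypotheses hold, and $\Lambda_T\ge\lambda T\Lambda_{\rm cvx}\to\infty$.

*The hinge loss.* The hinge $f$ is a uniform limit of convex losses $f_k$ with Lipschitz derivative and $f_k'(0)=-1$. Applying the subgradient inequality to both objectives gives

$$
\frac{d}{dt}\,\tfrac12\|w_f-w_{f_k}\|^2\le2\sup|f-f_k| .
$$

So $w_{f_k}(t)\to w_f(t)$ for each $t$. The risk is continuous away from $0$, and $\mathcal R(0)=1$. Each $f_k$ can be normalized, so $\mathcal R(w_f(t))\ge\mathcal R^*_{\rm cvx}$. ∎

## Appendix B. Proofs of the Remaining Results

### Proof of Corollary 3.4

Here $s\asymp N^{-2}$, $\chi\asymp1/N$ and $\eta=O(N^{-2}\sqrt{\log N})$, so $\eta\sqrt\chi=o(s)$. With clean labels, $\Delta=0$ and $\dot w(0)=p_1$. This vector succeeds by (3), which proves the first claim.

With one flip, we may assume $\Delta=2/N$, and $\rho=1-2/N$. Conditions (C) hold with $H=1/\lambda\asymp N$. Using $1-m^2=2m/\gamma+o(1)$, we find

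$$
\frac{7s}{\lambda\Delta}=\frac{7m^2}{4\gamma(1-m^2)}+o(1)=\frac{7m}8+o(1)\le\frac78+o(1).
$$

By Lemma A.6, on the event (2) no convex loss succeeds at any time, while IPO eventually classifies $x_+$ correctly. As in Appendix A, $\mathcal R^*_{\rm cvx}=1/2+o_P(1)$. ∎

### Proof of Theorem 3.5

Condition on the labels as in Appendix A. Then (C) holds with $H=1$, and $s/(a\Delta)=\Lambda/|Z|+o(1)$.

We put both flows in the form $\dot w=\langle g\,\tilde y\,x\rangle$ with weights $g_i\in[0,1]$. For SLiC, $g_i=1$ whenever $r_i<1$. For Dr. DPO,

$$
\dot w=\frac{\langle g(r)\,\tilde y\,x\rangle}{4\langle\sigma(r)\rangle},\qquad g(r)=4\sigma'(r)=\operatorname{sech}^2(r/2)\ge1-r^2/4 .
$$

The average $\langle\sigma(r)\rangle$ starts at $1/2$ and is nondecreasing along the flow. So the denominator lies in $[2,4]$. Removing it only speeds up the same trajectory, and it suffices to treat the faster flow.

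Let $\ell=(b+\lambda+\eta)T=O(\nu T)$. Since $|C_i|\le T$, (1) and (2) give $|h_i-B|\le\ell$ for all training and test indices on $[0,T]$. The hypothesis on $T$ gives $\ell=o(1)$ for SLiC and $\ell^2=o(\Delta)$ for Dr. DPO. In both cases, whenever $|B|\le2\ell$, all weights are $1-o(\Delta)$ and

$$
\dot B=(1+o(1))\,a\Delta>0 .
$$

Thus $B$ increases until it reaches $2\ell$, and never falls below $2\ell$ afterwards. From that time on, both test scores are positive. Before that time, $w(t)$ differs from $t(\Delta p_0+p_1)$ by a vector of norm $o(t\Delta)$. By (3),

$$
h_\pm(t)=t\big(a\Delta\pm s+o(\Delta)\big).
$$

Consequently, $x_+$ is classified correctly at all times in $(0,T]$. If $|Z|\ge\Lambda+\delta$, then $x_-$ is misclassified at all these times. If $|Z|\le\Lambda-\delta$, both test points are classified correctly at small times. Averaging over the labels as in Appendix A gives the limit $\Phi(-\Lambda)$. ∎

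### The balanced direction

The difference of the two label means equals $2p_1/(1-\Delta^2)$. By (3), it succeeds with probability $1-o(1)$ whenever $\rho>0$ and $\eta\sqrt\chi=o(s)$. Assumption 3.1 gives $\rho=(1+o_P(1))(1-2\epsilon)$ and $\eta\sqrt b\,\rho=o(s)$. The condition $N(1-2\epsilon)^2\phi^4d/\log N\to\infty$ gives $\eta\sqrt\lambda=o_P(s)$. This proves the claim made at the end of Section 3.3. ∎
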